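# Retrieval across Winding Numbers by Weight Switching in Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of identical Kuramoto oscillators stores memories as stable phase-locked patterns, and changing the coupling weights moves it from one memory to another. The known guarantee for such a transition requires both patterns to have the same winding numbers. We ask whether winding numbers are a real barrier, and we answer this on every connected graph. The weights are symmetric and positive. They are switched finitely many times, on a schedule that may depend on the two patterns and need not wait for the phases to settle. If the graph is not a ring, every stable pattern can be retrieved from every nonsynchronous one. On a ring, winding number $w$ leads to $w'$ exactly when $w'=w$ or $|w'|<|w|$. We also determine the retrieval time on a honeycomb of $m\ge2$ cycles, for fixed cycle length and accuracy and weights at most one. Any two phase-cohesive patterns with nonzero winding on every cycle are connected in a time independent of $m$. For some of these pairs, every transition without phase slips takes time at least of order $m^2$.

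## 1 Introduction

In an oscillator memory, part of the stored information is topological. Around each cycle of the network the phase differences add up to a whole number of turns, called the *winding number*. Ogranovich et al. (2026) use these integers to store exponentially many memories on a chain of cycles, the honeycomb graph. Guo and Pasqualetti (2026) build a *sequential* memory on the same graph. Each pattern has its own weights, and the network moves to the next pattern when the weights are switched.

Their retrieval theorem keeps every phase difference inside $(-\pi/2,\pi/2)$ throughout a transition. The winding numbers are then constant, so all the patterns of a sequence must share them. This raises a question about the network itself. *Which stored patterns can be reached from which, when positive coupling weights are the only control?*

One might expect that winding can only be lost. Every coupling is attractive, and a synchronized cycle minimizes its own energy for all positive weights. We show that this expectation holds for an isolated ring and for no other graph that stores a nonsynchronous pattern.

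### Main contributions

The main contribution is a complete description of retrieval by repeated weight switching (Theorem 2.2). It covers all connected graphs and all exponentially stable patterns of identical oscillators, including patterns with phase differences beyond $\pi/2$. Except on a ring, the nonsynchronous patterns can all be retrieved from one another. Attaching one oscillator to a ring is therefore enough to raise or reverse its winding number. The proof is constructive. It uses a twisted cycle as a motor that turns every other oscillator to any desired phase.

Second, we find the retrieval time on the honeycomb, for fixed cycle length and accuracy and weights at most one (Theorem 5.1). Suppose that both patterns have phase differences in $(-\pi/2,\pi/2)$ and that the target is twisted on every cycle. If $d$ is the largest distance from a cycle to an initially twisted one, then time $O(1+d)$ suffices and time of order $d$ is necessary. The ratio between the weights is bounded independently of the network size. Without phase slips, even a transition with $d=0$ can require time quadratic in the network size (Proposition 5.2).

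Third, we apply the classification to sequential memory. On a graph other than a ring, any cyclic list of nonsynchronous patterns is followed, to any accuracy, by a stable orbit of a periodic schedule. On the honeycomb, every retrieval can be carried out with the closed-form weights of memories that all share one winding vector.

### Related work

Winding numbers are the standard way to organize the multistability of Kuramoto networks (Delabays et al., 2016; Jafarpour et al., 2022). Menara et al. (2022) design constant parameters that make prescribed patterns equilibria. The closest result to ours is Theorem 2.2 of Guo and Pasqualetti (2026). It gives a sufficient energy condition for a single switch between patterns with equal winding numbers. We allow several switches and obtain a necessary and sufficient condition.

Other ways of controlling twisted states use additional inputs. Yagasaki (2026) stabilizes them by feedback, and Coletta et al. (2016) create loop flows in power grids with nonzero injections. Zhang and Cornelius (2025) switch among networks with repulsive couplings in order to reach synchrony. Sarlette and Sepulchre (2009) point out that very general motions on the circle are possible when the interconnection graph may vary freely. In our setting the graph is fixed, the couplings are symmetric and attractive, and no oscillator receives an input.

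We borrow three tools. The test vectors in Lemma 2.3 appear in Ling et al. (2019). The passage between sinusoidal and linear coupling through state-dependent weights is described by Sarlette and Sepulchre (2009). The monotone quantity on the ring is the total arc length, which Gantert et al. (2020) use for pairwise averaging on the circle.

## 2 Retrieving patterns by repeated weight switching

Let $\mathcal G$ be a connected simple graph on $n$ nodes, with dynamics

$$\dot\theta_i=\sum_{j\sim i}a_{ij}(t)\sin(\theta_j-\theta_i),\qquad a_{ij}=a_{ji}.\tag{1}$$

These dynamics commute with a common rotation of the phases and with the reflection $\theta\mapsto-\theta$. They conserve the *phase sum* $\sum_i\theta_i$ modulo $2\pi$.

Let $\delta_{ij}\in(-\pi,\pi]$ represent $\theta_j-\theta_i$. An edge is *antipodal* if $\delta_{ij}=\pi$. An oriented cycle $C$ without antipodal edges has winding number $w_C=\frac1{2\pi}\sum_{e\in C}\delta_e$. We call $\mathcal G$ a *ring* if it consists of a single cycle.

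**Definition 2.1 (Patterns and retrieval).** A *pattern* is an equilibrium of (1), for some constant positive weights, at which

$$\sum_{\{i,j\}}a_{ij}\cos\delta_{ij}\,(x_i-x_j)^2>0\qquad\text{for all nonconstant }x\in\mathbb R^n.\tag{2}$$

We say that these weights *store* the pattern. A pattern is *synchronous* if all its phases agree, and *twisted* otherwise.

A *schedule* is a finite list of positive weight vectors, each held for a finite time. We write $\theta\rightsquigarrow\theta'$, and say that $\theta$ *leads to* $\theta'$, if schedules take $\theta$ arbitrarily close to $\theta'$. A pattern is *retrievable* from $\theta$ if $\theta$ leads to one of its rotations.

Condition (2) is exponential stability modulo rotation. It holds at every equilibrium that is *cohesive*, meaning that all $|\delta_{ij}|<\pi/2$. Since basins of attraction are open, a pattern is retrievable exactly when some schedule, followed by its storing weights, makes the network converge to it.

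**Theorem 2.2 (Retrieval by repeated switching).** *Let $\theta$ and $\theta'$ be patterns on a connected graph $\mathcal G$.*

1. *If $\theta$ is synchronous, then $\theta'$ is retrievable from $\theta$ if and only if $\theta'$ is synchronous.*
2. *If $\theta$ is twisted and $\mathcal G$ is not a ring, then $\theta'$ is retrievable from $\theta$.*
3. *If $\mathcal G$ is a ring and the patterns have winding numbers $w$ and $w'$, then $\theta'$ is retrievable from $\theta$ if and only if $w'=w$ or $|w'|<|w|$.*

Part 1 holds because synchrony is an equilibrium for all weights. The other two parts are proved in Section 4.3.

For an oriented cycle $C$ and an integer $w\neq0$, let $\Omega_w(C)$ be the open set of configurations with $w_C=w$ in which $\sin\delta_e$ has the sign of $w$ on every edge of $C$. Phases outside $C$ are unrestricted. We call $\Omega_w(C)$ *admissible* if $|C|\ge2|w|+3$. The next lemma, proved in the Appendix, reduces the theorem to a statement about these sets.

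**Lemma 2.3 (Twisted cycles in a pattern).** *Every twisted pattern lies in some $\Omega_w(C)$ with $0<|w|<|C|/4$. In particular, this set is admissible.*

## 3 A twisted cycle as a motor

### 3.1 Elementary moves

Let $\theta,\phi$ solve (1) with weights $a,b$, where $0\le a\le\bar a$, and let $D$ be the maximum degree. Grönwall's inequality gives

$$\|\theta(t)-\phi(t)\|_\infty\le\exp(2D\bar at)\Big(\|\theta(0)-\phi(0)\|_\infty+D\int_0^t\|a-b\|_\infty\,ds\Big).\tag{3}$$

Hence $\rightsquigarrow$ is transitive. Moreover, bounded measurable nonnegative weights are $L^1$ limits of schedules, so we may use such weights to establish $\rightsquigarrow$. In each move below, the edges that are not mentioned have weight zero.

**Lemma 3.1 (Pulling and smoothing).**

1. *If $\delta_{pq}=g\in(0,\pi)$ on an edge, we can advance $p$ by $s$ and retard $q$ by $s$, for any $0\le s\le g/2$.*
2. *If in addition $q$ has a neighbor $q'$ with the same phase as $q$, we can advance $p$ by $s$ and retard both $q$ and $q'$ by $s/2$, for any $0\le s\le2g/3$.*
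3. *On a cycle $C$ without antipodal edges, we can make all differences equal to $2\pi w_C/|C|$. On a path without antipodal edges, we can bring all phases to the mean of their lifts along the path.*

*Proof.* For part 1, activate the edge $pq$ alone. For part 2, alternately pull on $pq$ and equalize $q$ and $q'$. An advance $s$ then reduces the gap by $3s/2$, and the gap can be made to tend to zero.

For part 3, solve the linear equation $\dot\delta_i=\delta_{i-1}-2\delta_i+\delta_{i+1}$ for the consecutive differences, with zero boundary values in the case of a path. The quantity $\max_i|\delta_i|$ does not increase. This solution therefore comes from (1) with the bounded positive weights $\delta_i/\sin\delta_i$. It converges exponentially to the stated limit, and it conserves the sum of the lifted phases. ∎

We call parts 1 and 2 a *pull* of size $s$, and part 3 *smoothing*.

### 3.2 Turning the other oscillators

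A pull only brings two phases closer. On a twisted cycle, however, a pull on one edge can be undone by pulls on the others. This reversibility spreads to the whole graph.

Let $C$ have nodes $c_0,\dots,c_{k-1}$, indexed modulo $k$, and write $\delta_i=\delta_{c_{i-1}c_i}$. Orient $C$ so that $w>0$. On $\Omega_w(C)$, the phases of $C$ are described by the *shape* $\delta$ and the *mean phase* $\mu\in\mathbb R/2\pi\mathbb Z$, where

$$\delta\in P=\Big\{\delta\in(0,\pi)^k:\sum_i\delta_i=2\pi w\Big\},\qquad \mu=\theta_{c_0}+\lambda(\delta),\qquad\lambda(\delta)=\frac1k\sum_{i=1}^k(k-i)\delta_i .$$

The phase sum on $C$ is $k\mu$.

**Lemma 3.2 (Motor).**

1. *In any nonempty $\Omega_w(C)$, the shape can be changed arbitrarily while $\mu$ and the phases outside $C$ stay fixed.*
2. *If $\Omega_w(C)$ is admissible and contains $\theta$ and $\theta'$, then $\theta$ leads to a rotation of $\theta'$. If moreover $C$ misses a node of $\mathcal G$ and the phase sums agree, then $\theta\rightsquigarrow\theta'$.*

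*Proof.* Write $f_i=a_i\sin\delta_i$, so that $\dot\theta_{c_i}=f_{i+1}-f_i$. Every velocity with zero sum has this form, and adding a constant makes $f$ positive. Any segment in the convex set $P$ can thus be followed at fixed $\mu$, using the weights $f_i/\sin\delta_i$. This proves part 1. It also proves part 2 when $C$ contains every node.

Otherwise, rotate $\theta'$ so that the phase sums agree. List the nodes outside $C$ as $v_1,v_2,\dots$, so that $v_j$ has a neighbor in $V_{j-1}=C\cup\{v_1,\dots,v_{j-1}\}$. We prove the last assertion on $V_j$ by induction.

*Step 1: one additional node.* Let $v_1$ be adjacent to $c_0$. On the closure of $P$, the function $\lambda$ is largest when the first $2w$ differences equal $\pi$, and smallest when the last $2w$ do. Its range has length $2\pi w(k-2w)/k$. This exceeds $\pi$, because $(2w-1)(k-2w-1)>1$.

Choose a compact segment in $P$ on which $\lambda$ covers an interval of length $\pi+2\eta$, with $\eta>0$ small. Whatever $\mu$ and $\theta_{v_1}$ are, one shape on this segment has $\delta_{v_1c_0}\in[\eta,\pi-\eta]$, and another has $\delta_{c_0v_1}\in[\eta,\pi-\eta]$. The segment has positive distance from the boundary of $P$. Reshaping and then pulling on $c_0v_1$ therefore performs

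$$(\mu,\theta_{v_1})\mapsto(\mu-s/k,\ \theta_{v_1}+s)$$

within $\Omega_w(C)$ for all $|s|\le s_0$, where $s_0>0$ does not depend on the configuration. Repetition gives every real $s$, and hence the target value of $\mu$. Conservation of $k\mu+\theta_{v_1}$ puts $v_1$ at its target, and part 1 sets the shape.

*Step 2: further nodes.* Let $j\ge2$, and let $u\in V_{j-1}$ be adjacent to $v_j$. The set $\Omega_w(C)$ contains configurations on $V_{j-1}$ with any prescribed phase sum and any prescribed phase at $u$. Indeed, the sum can be corrected at $v_1$ if $u\in C$, and by rotating $C$ otherwise.

By induction we can place $u$ a quarter turn ahead of $v_j$. A pull then advances $v_j$ by any angle up to $\pi/4$. At most eight repetitions bring $v_j$ to its target. The phase sum on $V_{j-1}$ is then correct, and the induction hypothesis finishes the proof. ∎

We write $\Omega\Rightarrow\Omega'$ if every configuration in $\Omega$ leads to a configuration in $\Omega'$. When $\Omega$ is admissible, Lemma 3.2 shows that it suffices to check one configuration of $\Omega$.

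## 4 Changing the winding number

The motor controls everything except its own winding number. We now show how to lower, reverse and raise that number.

### 4.1 Lowering the winding number

**Lemma 4.1 (Tipping edges).** *Suppose that the differences of $\theta^0$ along $C$ lie in $[0,\pi]$ and sum to $2\pi w$. Suppose also that the antipodal edges of $C$ are $j\ge1$ consecutive edges, and that the edge before them has a positive difference. Then, arbitrarily close to $\theta^0$, there are $\theta^1\in\Omega_w(C)$ and $\theta^2$ such that $\theta^1\rightsquigarrow\theta^2$ and these $j$ edges have differences slightly above $-\pi$ at $\theta^2$. In particular, $w_C(\theta^2)=w-j$.*

*Proof.* Number the antipodal edges $1,\dots,j$ and the preceding edge $0$. Put $x_i=\eta4^{-i}$ with $\eta$ small. To obtain $\theta^1$, subtract $x_i$ from edge $i$ for $1\le i\le j$, and share the total equally among the other edges.

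Now pull on the edges $j-1,\dots,0$ in this order, with size $x_i$ on edge $i$. A pull of size $s$ lowers its own difference by $2s$ and raises the two adjacent differences by $s$. When an edge $i\ge1$ is pulled, its difference is at most $\pi-x_i+x_{i+1}<\pi$, so the pull is allowed. At the end, each edge $1\le i\le j$ has unwrapped difference at least $\pi-3x_i+x_{i-1}=\pi+x_i$. All displacements are $O(\eta)$. ∎

For $0<2w<k=|C|$ and $1\le j\le2w-1$, apply the lemma with all remaining differences equal to $(2w-j)\pi/(k-j)$. Reshaping, tipping and smoothing give

$$\Omega_w(C)\Rightarrow\Omega_{w'}(C)\qquad\text{whenever }0<|w'|<|w|<|C|/2.\tag{4}$$

Negative $w$ follows by reflection.

### 4.2 Reversing and raising the winding number

The next two lemmas each use one edge that does not belong to $C$. Angles in their proofs are in degrees.

**Lemma 4.2 (Reversal).** *If $\mathcal G$ is not a ring and $k=|C|\ge5$, then $\Omega_1(C)\Rightarrow\Omega_{-1}(C)$ and $\Omega_{-1}(C)\Rightarrow\Omega_1(C)$.*

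*Proof.* The two claims are equivalent by reflection, so we may choose the orientation of $C$. Some node $c_0$ of $C$ has a third neighbor $v$. If $v$ lies on $C$, orient $C$ so that $v=c_i$ with $3\le i\le k-2$. Start in $\Omega_1(C)$ with

$$\theta_{c_0}=0,\quad\theta_{c_1}=1,\quad178<\theta_{c_2}<\dots<\theta_{c_{k-2}}<180,\quad\theta_{c_{k-1}}=200,\quad\theta_v=179,$$

and make the following four pulls.

| Advanced, retarded | Gap | Size | $c_0$ | $c_1$ | $c_{k-1}$ | $v$ |
|---|---|---|---|---|---|---|
| $c_0,\ v$ | 179 | 16 | 16 | 1 | 200 | 163 |
| $c_{k-1},\ c_0$ | 176 | 26 | −10 | 1 | 226 | 163 |
| $c_0,\ c_1$ | 11 | 5 | −5 | −4 | 226 | 163 |
| $c_0,\ v$ | 168 | 60 | 55 | −4 | 226 | 103 |

Consider the final list $55,-4,\theta_{c_2},\dots,\theta_{c_{k-2}},226,415$, whose increments sum to $360$. The second and the last increment lie in $(180,360)$. All others lie in $(-180,180)$, whether or not $v$ is on $C$. The winding number is therefore $1-2=-1$, and smoothing completes the proof. ∎

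To raise the winding number, we let the three neighbors of one oscillator take turns pulling it around the circle.

**Lemma 4.3 (Pump).** *If $C$ misses a node of $\mathcal G$, $w\ge1$, and $k=|C|\ge2w+5$, then $\Omega_{\pm w}(C)\Rightarrow\Omega_{\mp(w+1)}(C)$.*

*Proof.* By reflection it suffices to start from $\Omega_w(C)$. Choose $v\notin C$ adjacent to a node $c_0$ of $C$, and put $A=\{c_{-1},c_{-2}\}$ and $B=\{c_1,c_2\}$. Define $\theta^0$ by

$$(\theta_{c_{-3}},\dots,\theta_{c_3})=(-108,-108,-108,\,0,\,0,\,0,\,72),\qquad\theta_v=178 .$$

Along the remaining $k-6$ edges, which run from $c_3$ to $c_{-3}$, let the first $2w-1$ differences be $180$ and the others $0$. The differences around $C$ sum to $360w$, and $\theta^0$ satisfies the hypotheses of Lemma 4.1.

Starting from $\theta^0$, advance $c_0$ by the seven pulls below. The gap is the phase of the partner minus that of $c_0$ before the pull, modulo $360$. Each size is at most half the gap for $v$, and at most two thirds of the gap for the pairs $A$ and $B$, as Lemma 3.1 requires.

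| Partner | Gap | Size | $c_0$ | $v$ | $A$ | $B$ |
|---|---|---|---|---|---|---|
| (start) | | | 0 | 178 | −108 | 0 |
| $v$ | 178 | 74 | 74 | 104 | −108 | 0 |
| $A$ | 178 | 118 | 192 | 104 | −167 | 0 |
| $B$ | 168 | 112 | 304 | 104 | −167 | −56 |
| $v$ | 160 | 72 | 376 | 32 | −167 | −56 |
| $A$ | 177 | 118 | 494 | 32 | −226 | −56 |
| $B$ | 170 | 112 | 606 | 32 | −226 | −112 |
| $v$ | 146 | 72 | 678 | −40 | −226 | −112 |

The six differences from $c_{-3}$ to $c_3$ are now $-118,\,0,\,-176,\,-70,\,0,\,-176$. None is antipodal, and their sum is $-540$.

By Lemmas 3.2 and 4.1, every point of $\Omega_w(C)$ leads, up to rotation, to configurations $\theta^2$ arbitrarily close to $\theta^0$ in which the $2w-1$ antipodal edges have been tipped. Apply to $\theta^2$ weights that carry out the table from $\theta^0$ with a small error. By (3), the six differences end close to the values above. The other edges of $C$ are unchanged, because their endpoints do not move. The winding number is thus $\big(-540-180(2w-1)\big)/360=-(w+1)$. Smoothing completes the proof. ∎

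### 4.3 Combining the moves

**Proposition 4.4 (From one cycle to any other).** *Suppose that $\mathcal G$ is not a ring. Let $\theta$ be any configuration in which some cycle $C$ of length at least five has no antipodal edge and nonzero winding number. Then $\theta$ leads into $\Omega_{w'}(C')$ for every cycle $C'$ and every $w'$ with $0<|w'|<|C'|/4$.*

*Proof.* Smoothing, (4) and Lemma 4.2 take $\theta$ into $\Omega_1(C)$. We continue in three steps.

*Step 1: moving the twist to $C'$.* If $C'$ and $C$ are different cycles, choose an edge $e$ of $C'$ that is not an edge of $C$. Some point of $\Omega_1(C)$ makes $e$ antipodal. This is immediate if $e$ has an endpoint outside $C$. If $e$ is a chord, each of the two arcs it determines has at least two edges, and we give each arc the total difference $\pi$.

The hypersurfaces on which different edges are antipodal have nonparallel normals. We may therefore choose the point so that $e$ is the only antipodal edge. On the two sides of this hypersurface the values of $w_{C'}$ differ by one, so one of them is nonzero. Lemma 3.2 reaches a configuration on that side. Smoothing on $C'$, (4) and Lemma 4.2 then give access to both $\Omega_1(C')$ and $\Omega_{-1}(C')$. This step applies to every cycle $C'$ of length at least five.

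*Step 2: cycles that miss a node.* For such a cycle, start from the appropriate sign and apply Lemma 4.3 repeatedly. This reaches every admissible set of that cycle.

*Step 3: cycles through all nodes.* It remains to treat a Hamiltonian cycle $C'$, oriented so that $w'\ge2$. Since $\mathcal G$ is not a ring, a chord splits $C'$ into arcs with $l_1\ge l_2\ge2$ edges. Here $l_1\ge2w'+1$. The longer arc and the chord form a cycle $C''$ that misses a node.

If $l_2=2$, give the shorter arc the total difference $\pi/2$ and put $w''=w'$. Then $|C''|\ge4w'\ge2w''+3$. If $l_2\ge3$, give it the total $5\pi/2$ and put $w''=w'-1$. Then $|C''|\ge2w''+4$. In both cases give the longer arc the total $2\pi w''-\pi/2$, and spread each total evenly over its arc.

All differences lie in $(0,\pi)$, and the chord has difference $\pi/2$ along $C''$. This configuration belongs to $\Omega_{w'}(C')$ and to the admissible set $\Omega_{w''}(C'')$. Step 2 and Lemma 3.2 reach a rotation of it. ∎

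*Proof of Theorem 2.2, parts 2 and 3.* Let $\theta$ be twisted. By Lemma 2.3 it lies in an admissible set $\Omega_w(C)$. Lemma 3.2 brings all nodes outside $C$ to the mean phase of $C$, and smoothing the path $c_0,\dots,c_{k-1}$ then gives synchrony. So the synchronous pattern is retrievable on every graph.

For a twisted target, part 2 follows from Lemma 2.3, Proposition 4.4 and Lemma 3.2. Sufficiency in part 3 follows from (4) and Lemma 3.2.

For necessity on a ring, let $\Lambda=\sum_i|\delta_i|$, $\sigma_i=\operatorname{sign}\sin\delta_i$ and $f_i=a_i\sin\delta_i$. The function $\Lambda$ is Lipschitz in time. An unwrapped difference has derivative zero almost everywhere on the set of times at which it lies in $\pi\mathbb Z$. Hence, almost everywhere,

$$\dot\Lambda=\sum_i\sigma_i(f_{i-1}-2f_i+f_{i+1})=\sum_if_i(\sigma_{i-1}-2\sigma_i+\sigma_{i+1})\le0.\tag{5}$$

Every term of the last sum is nonpositive, because $f_i\sigma_i=|f_i|$.

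Suppose that a pattern with $w'\ne0$ is retrievable. Then some schedule enters the open set $\Omega_{w'}(\mathcal G)$, on which $\Lambda=2\pi|w'|$. Initially $\Lambda=2\pi|w|$, so $|w'|\le|w|$.

Finally, suppose that $w'=-w$. Then $\Lambda$ is constant, and every term in (5) vanishes almost everywhere. Since the weights are positive, all the $\sigma_i$ agree at almost every time. By continuity, the vector $(\sin\delta_i)_i$ always lies in the union of the nonnegative and nonpositive orthants. To pass from one to the other, it must vanish. At that moment the configuration is an equilibrium for all weights, which contradicts uniqueness of solutions. ∎

## 5 Retrieval time on the honeycomb graph

The honeycomb $\mathcal G_m^{n_c}$, with $n_c\ge5$, is a chain of cycles $\mathcal C_1,\dots,\mathcal C_m$. With $L=n_c-1$, the cycle $\mathcal C_\ell$ runs through the nodes $(\ell-1)L+1,\dots,\ell L+1$ in order.

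At an equilibrium, $a_e\sin\delta_e$ is constant around each cycle. In a cohesive pattern, each cycle is therefore either synchronized or twisted, and in the latter case the pattern lies in $\Omega_{w_\ell}(\mathcal C_\ell)$ with $0<|w_\ell|<n_c/4$. We call the pattern *fully twisted* if all $w_\ell\ne0$. These are the patterns that Guo and Pasqualetti (2026, Lemma 2.4) store with the weights $1/|\sin\delta_e|$. For a twisted cohesive pattern, put

$$d=\max_\ell\ \min\{|\ell-j|:w_j\ne0\}.$$

**Theorem 5.1 (Retrieval time).** *For every $n_c\ge5$ and $\varepsilon>0$ there are constants $T$ and $a_0>0$ such that the following holds for all $m\ge2$. Let $\theta$ be a twisted cohesive pattern on $\mathcal G_m^{n_c}$, with $d$ as above, and let $\theta'$ be a fully twisted cohesive pattern.*

1. *Some schedule with weights in $[a_0,1]$ takes $\theta$ to within $\varepsilon$ of a rotation of $\theta'$ in the maximum norm. Its duration and its number of switches are at most $T(1+d)$. If $\max_e|\delta'_e|<\pi/2-2\varepsilon$, the storing weights of $\theta'$ then keep the error at most $\varepsilon$, and the network converges to $\theta'$ up to rotation.*
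2. *With weights in $[0,1]$, no trajectory from $\theta$ has nonzero winding on all cycles before time $d/22$.*

The proof is in the Appendix. It runs many small motors in parallel, so that a single twisted cycle can write the whole network in time of order $m$. Between two fully twisted patterns we have $d=0$, and the time does not depend on $m$.

The transitions certified by Guo and Pasqualetti (2026, Theorem 2.2) stay cohesive, so no phase slips. The next proposition shows what this costs, even when the winding numbers of the two patterns agree.

**Proposition 5.2 (Transitions without slips).** *Let $\theta$ and $\theta'$ be fully twisted cohesive patterns, each of which repeats one shape on all $m$ cycles. Suppose that $\kappa=\sum_{i=1}^{L}(\delta'_{i,i+1}-\delta_{i,i+1})\ne0$. Consider a trajectory from $\theta$, with weights in $[0,1]$, on which no edge is ever antipodal. If all its differences at time $t$ are within $|\kappa|/(2L)$ of those of $\theta'$, then*

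$$t\ge\frac{|\kappa|\,L}{12}\Big\lfloor\frac m2\Big\rfloor^2 .$$

*Proof.* By reflection, assume $\kappa>0$. Let $x_i=\int_0^t\dot\theta_i\,ds$ and $S_r=x_1+\dots+x_r$. At most two edges leave the set $\{1,\dots,r\}$, so $|S_r|\le2t$.

Since no edge becomes antipodal, $x_{i+1}-x_i$ equals the change in $\delta_{i,i+1}$. Summing over $L$ consecutive edges gives $x_{i+L}-x_i\ge\kappa/2$. With $J=\lfloor m/2\rfloor$,

$$6t\ \ge\ S_{2JL}-2S_{JL}=\sum_{i=1}^{JL}(x_{i+JL}-x_i)\ \ge\ J^2L\,\kappa/2 .\qquad∎$$

Without slips, a total phase of order $m^2$ must pass through two edges. With slips, only its value modulo $2\pi$ matters.

## 6 Sequential recall across winding numbers

We first show that the transitions of Theorem 2.2 can be chained into a stable cycle of recall.

**Corollary 6.1 (Stable periodic recall).** *Suppose that $\mathcal G$ is not a ring. Let $\theta^1,\dots,\theta^M$ be twisted patterns, with repetitions allowed, and let $\varepsilon>0$. Some schedule, repeated periodically, has an exponentially stable periodic orbit modulo rotation that passes within $\varepsilon$ of these patterns in the given order.*

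*Proof.* Work modulo rotation, with indices modulo $M$. By Theorem 2.2, a schedule takes $\theta^j$ into the basin of $\theta^{j+1}$ under the weights storing the latter. It takes a small closed ball $B_j$ around $\theta^j$, of radius below $\varepsilon$, to a compact subset of that basin.

On this compact set, the flow of the storing weights converges uniformly to $\theta^{j+1}$, and its derivative converges uniformly to zero. Holding these weights long enough thus gives a contraction from $B_j$ into the interior of $B_{j+1}$. The composition of the $M$ maps has an exponentially attracting fixed point. ∎

On the honeycomb, the schedules need no weights other than those of stored memories.

**Corollary 6.2 (Stored weights suffice).** *Let $m\ge2$, let $\theta$ be a twisted pattern on $\mathcal G_m^{n_c}$, and let $\theta'$ be any pattern. There are $mn_c$ cohesive patterns, all with winding vector $(1,\dots,1)$, such that a schedule made only of their weights $1/|\sin\delta_e|$ takes $\theta$ into the basin of $\theta'$.*

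*Proof.* For each edge $e$, give $e$ the difference $\eta$, give the other edges of its cycle $(2\pi-\eta)/L$, and give all remaining edges $2\pi/n_c$. For small $\eta>0$ this is a cohesive pattern. Its weight vector $a^e$, multiplied by $\sin\eta$, tends to the indicator vector of $e$ as $\eta\to0$.

Fix a schedule that ends in the open basin of $\theta'$. For small $\eta$, each of its finitely many positive weight vectors is a positive combination of the $a^e$. The right side of (1) is linear in the weights. By the Lie–Trotter product formula, rapid alternation among the $a^e$ therefore approximates this schedule as closely as needed. ∎

## 7 Discussion and future work

We have determined which stable patterns of identical Kuramoto oscillators can be retrieved from which by switching positive symmetric weights. There are only two obstructions. Synchrony cannot be left, and on a ring the winding number can change only by decreasing in absolute value. In particular, for $m\ge2$, the $(2\lceil n_c/4\rceil-1)^m-1$ nonsynchronous memories of Ogranovich et al. (2026) can all be rewritten into one another through the couplings alone.

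Three questions remain open. The first concerns relaxation. Our schedules switch before the phases have settled, whereas the gate in the architecture of Guo and Pasqualetti (2026) is designed to wait. We have not classified the transitions that are possible when every switch must start from an equilibrium. The second concerns cost. The constants in Theorem 5.1 come from compactness, and on general graphs we give no bound on the number of switches or on the ratio of the weights. The third concerns information. Our schedule depends on the initial pattern, and it would be useful to know which maps between patterns a single schedule can implement.

## References

T. Coletta, R. Delabays, I. Adagideli, and P. Jacquod. Topologically protected loop flows in high voltage AC power grids. *New Journal of Physics*, 18:103042, 2016.

R. Delabays, T. Coletta, and P. Jacquod. Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks. *Journal of Mathematical Physics*, 57:032701, 2016.

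N. Gantert, M. Heydenreich, and T. Hirscher. Strictly weak consensus in the uniform compass model on $\mathbb Z$. *Bernoulli*, 26, 2020. arXiv:1904.12705.

T. Guo and F. Pasqualetti. Programmable sequential memory in coupled oscillator networks. arXiv:2607.18439, 2026.

S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo. Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation. *SIAM Review*, 64:59–104, 2022.

S. Ling, R. Xu, and A. S. Bandeira. On the landscape of synchronization networks: A perspective from nonconvex optimization. *SIAM Journal on Optimization*, 29:1879–1907, 2019.

T. Menara, G. Baggio, D. S. Bassett, and F. Pasqualetti. Functional control of oscillator networks. *Nature Communications*, 13:4721, 2022.

A. Ogranovich, T. Guo, A. R. Venkatakrishnan, M. Shapiro, F. Bullo, and F. Pasqualetti. Oscillator-based associative memory with exponential capacity: Theory, algorithms, and hardware implementation. arXiv:2604.01469, 2026.

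A. Sarlette and R. Sepulchre. Synchronization on the circle. arXiv:0901.2408, 2009.

K. Yagasaki. Feedback control of twisted states in the Kuramoto model on nearest neighbor and complete simple graphs. arXiv:2601.02089, 2026.

Y. Zhang and S. P. Cornelius. Tempological control of network dynamics. arXiv:2510.10926, 2025.

## Appendix

### Proof of Lemma 2.3

At least one of the vectors $(\cos\theta_i)_i$ and $(\sin\theta_i)_i$ is nonconstant. Adding the values of the form (2) at these two vectors gives

$$\sum_ea_e\cos\delta_e\,(1-\cos\delta_e)>0 .$$

Edges with $\sin\delta_e=0$ contribute at most zero, so we discard them. Orient the other edges so that $\delta_e\in(0,\pi)$, and put $f_e=a_e\sin\delta_e>0$. Then

$$\sum_ef_e\,h(\delta_e)>0,\qquad h(x)=\cos x\,\tan\frac x2=\sin x-\tan\frac x2 .$$

At an equilibrium, $f$ is a circulation, and hence a positive combination of directed simple cycles. One of these cycles $C$ has $\sum_{e\in C}h(\delta_e)>0$. Its winding number $w$ is positive, and the pattern lies in $\Omega_w(C)$.

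The function $h$ is concave on $(0,\pi)$, so Jensen's inequality gives $h(2\pi w/|C|)>0$. Thus $2\pi w/|C|<\pi/2$, and $|C|\ge4w+1\ge2w+3$. ∎

### Proof of Theorem 5.1

Let $J=\lfloor m/2\rfloor$. Divide the nodes into *blocks* $U_j=\{2(j-1)L+1,\dots,2jL\}$ for $1\le j\le J$, and add all remaining nodes to $U_J$. Block $U_j$ contains its *principal cycle* $\mathcal C_{2j-1}$ and at least one further node.

A *region* is the subgraph induced by one block or by two consecutive blocks. Regions are connected and are not rings. For fixed $n_c$ they have finitely many types. Every cycle lies in some region, and no cycle covers a region.

Call a cycle *loaded* if its winding number is nonzero and $|\delta_e|\le2\pi/3$ on its edges. A region is loaded if it contains a loaded cycle. Fix $\rho=\min(\varepsilon/3,\pi/20)$. Steps 1–4 prove part 1, and Step 5 proves part 2.

*Step 1: one parallel round.* A *target* for a loaded region is a configuration of that region with the same phase sum, lying in the closure of some $\Omega_w(C)$, where $C$ is in the region and $0<|w|<n_c/4$. By Proposition 4.4 and Lemma 3.2, the region leads to each of its targets using only its own edges. For a target on the boundary, approximate it from inside $\Omega_w(C)$ and rotate slightly to restore the phase sum.

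The pairs consisting of a loaded configuration and a target form a compact set. A schedule with error below $\rho/2$ for one pair also serves all nearby pairs. A finite library of schedules therefore serves all pairs on all types of region. Rescale time so that the weights in the library are at most one, and pad its schedules with zero weights to a common duration $T_0$.

On disjoint regions these schedules can run simultaneously, with weight zero on all other edges. The number of switching times is bounded in terms of the library. Now raise every weight below $a_0$ to $a_0$. Degrees are at most four, so by (3) the result changes by at most $4a_0T_0\exp(8T_0)$. Choose $a_0$ so that this is at most $\rho/2$.

We have obtained a *round*. It brings any family of disjoint loaded regions to within $\rho$ of chosen targets, and it moves every other node by at most $\rho$. Its constants depend only on $n_c$ and $\varepsilon$.

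*Step 2: loading all principal cycles.* Alternate between the partitions $(U_1U_2)(U_3U_4)\cdots$ and $(U_1)(U_2U_3)\cdots$, where an unpaired block is a region by itself. In each round, give every loaded region a target in which its principal cycles have all differences $2\pi/n_c$. A rotation supplies the correct phase sum.

Call a block *ready* if its principal cycle is loaded. A ready block stays ready, and its neighbors become ready within two rounds.

Consider an initially twisted cycle $\mathcal C_\ell$. After the first round, either a block meeting it is ready, or none of its nodes has moved by more than $\rho$. In the latter case it is still loaded, and it lies in a region of the second partition. After two rounds, therefore, some block meeting $\mathcal C_\ell$ is ready. The index of the principal cycle of this block differs from $\ell$ by at most two. Every block is then within $(d+2)/2$ blocks of a ready one, so all blocks are ready after $d+4$ rounds.

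*Step 3: writing the target.* Rotate $\theta'$ so that its total phase sum agrees with that of the network. Let $F_j$ be the current phase sum on $U_1\cup\dots\cup U_j$ minus that of $\theta'$, modulo $2\pi$. Thus $F_0=F_J=0$.

Run one more round for each of the two partitions, with the same shapes on the principal cycles as in Step 2. On a region $U_j\cup U_{j+1}$, rotate the two blocks of the target separately, so that the phase sum falls by $F_j$ on $U_j$ and rises by $F_j$ on $U_{j+1}$. After both rounds, the sum on $U_j$ has changed by $F_{j-1}-F_j$, with an error of at most $2\rho|U_j|$. It therefore equals the sum of $\theta'|_{U_j}$ rotated by some angle of size at most $2\rho$.

Use these rotated configurations as targets in a last round on single blocks. The final error is at most $3\rho\le\varepsilon$. We have used $d+7$ rounds, which gives the bounds on the duration and on the number of switches.

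*Step 4: convergence.* Under the storing weights of $\theta'$, the error $x=\theta-\theta'$ satisfies

$$\dot x_i=\sum_{j\sim i}a_{ij}\big(\sin(\delta'_{ij}+x_j-x_i)-\sin\delta'_{ij}\big)=\sum_{j\sim i}b_{ij}(t)(x_j-x_i).$$

If $\max_e|\delta'_e|<\pi/2-2\varepsilon$, the symmetric coefficients $b_{ij}$ are bounded below by a positive constant on a neighborhood of $\{\|x\|_\infty\le\varepsilon\}$. Hence $\|x\|_\infty$ does not increase. The mean of $x$ is constant and its variance decays exponentially, so $x$ converges to a constant vector.

*Step 5: the lower bound.* Assume $d\ge1$, and choose a cycle $\mathcal C_\ell$ at distance $d$ from the nearest twisted cycle. For $0\le j<d$, let $Y_j(t)$ be the largest absolute unwrapped difference on the cycles within distance $j$ of $\mathcal C_\ell$. These cycles start synchronized, so $Y_j(0)=0$.

Degrees are at most four, weights are at most one, and $|\sin x|\le\min(1,|x|)$. Therefore

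$$Y_{d-1}(t)\le8t,\qquad Y_j(t)\le8\int_0^tY_{j+1}(s)\,ds\quad(j<d-1).$$

It follows that $Y_0(t)\le(8t)^d/d!\le(22t/d)^d\le1$ for $t\le d/22$. The unwrapped differences around $\mathcal C_\ell$ sum to zero, so its winding number remains zero during this time. ∎
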